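# A Classification of Analytic Spectral Losses for Sparse Precision Matrices in High Dimensional Vector Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimators of the row-sparse precision matrix of a stacked Gaussian vector autoregression. They add the LASSO, SCAD or MCP penalty to an analytic spectral Bregman divergence or, more generally, to an analytic spectral estimating equation. The regularization parameter is deterministic, and the concavity of the penalty is below the curvature of the loss at the identity. We show that one property decides the worst-case error in operator norms: whether the Jacobian at the truth is a constant multiple of the identity.

Take one lag, dimension $d$, sample size $T\ge d^2$ and any $\delta\in(0,1)$. Without the property, the worst-case spectral error over a class with bounded row sparsity and bounded spectrum is at least of order $\sqrt{d^{1-\delta}/T}$, whatever the regularization parameter. With it, the order $\sqrt{\log(d)/T}$ is attained without any incoherence condition. Least squares is the only divergence that has the property. Among equations that are affine in the sample covariance, exactly one, up to scale, has solutions that are uniformly consistent in the $\ell_\infty$ operator norm when $T\approx d^\alpha$ with $0<\alpha<1$. That equation is not the gradient of any loss.

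**Keywords:** Bregman divergence; lower bounds; sparse precision matrix; support recovery; vector autoregression.

## 1 Introduction

The coefficients of a vector autoregression (VAR) can be read from the precision matrix $\Theta_0$ of the vector that stacks current and lagged observations. Poignard and Asai (2021) proposed to estimate this $d\times d$ matrix by penalized Bregman divergences. They treated the Stein, least squares and von Neumann losses, and the D-trace loss of Zhang and Zou (2014). Each was combined with the LASSO, the SCAD of Fan and Li (2001) and the MCP of Zhang (2010). Their sufficient sample sizes differ from one loss to the next, and all grow at least linearly with $d$. This leaves open which divergence should be used, and whether some divergence works with far fewer observations than variables.

Existing upper bounds for such estimators are mainly of two kinds. Some depend on the total number of non-zero entries, as in Rothman, Bickel, Levina and Zhu (2008). Others depend on the number per row, but need an incoherence condition (Ravikumar, Wainwright, Raskutti and Yu, 2011; Zhang and Zou, 2014) or a minimum signal condition (Loh and Wainwright, 2017). Janková and van de Geer (2018) point out a gap of this type for the graphical LASSO. The column-wise methods of Cai, Liu and Luo (2011) and Sun and Zhang (2013) need neither condition. They reach the rate $\sqrt{\log(d)/T}$ under bounded row sparsity and bounded spectrum.

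On the negative side, Meinshausen (2008) showed that the graphical LASSO can select the wrong graph. Heinävaara, Leppä-aho, Corander and Honkela (2016) exhibited failures of $\ell_1$ methods under near collinearity. In regression, Zhang, Wainwright and Jordan (2017) proved lower bounds for a whole class of separable penalties with the loss held fixed. We know of no published classification of losses for precision matrices.

We give such a classification for analytic spectral estimating equations, a class that contains the gradients of all the losses above. The data are Gaussian, the regularization parameter is deterministic, and the penalty is less concave than the loss is convex at the identity. An equation is called *flat* if its Jacobian at the truth is a constant multiple of the identity, and *curved* otherwise. There are three contributions.

First, for every curved equation and each of the three penalties, an entrywise bias of order $\lambda$ can produce a spectral error of order $\min\{1,\lambda d^{(1-\delta)/2}\}$. This holds for small $\lambda$ above the noise level, with bounded row sparsity and a condition number arbitrarily close to one.

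Second, for one lag and $T\ge d^2$, the spectral rate $\sqrt{\log(d)/T}$ is uniformly attainable if and only if the equation is flat. Least squares is the only flat divergence.

Third, consider one lag and equations affine in the sample covariance $S$. When $T\approx d^\alpha$ with $0<\alpha<1$, uniform consistency in the $\ell_\infty$ operator norm singles out $\Theta S\Theta-\Theta$. This map is not a gradient, so no change of loss within this class gives such consistency.

Solutions are built by the primal dual witness method with Brouwer's theorem, following Wainwright (2009) and Ravikumar et al. (2011). The new ingredient is a network in which false edges create larger blocks of false edges, for any curved equation. It uses the quadratic residue sequences of Paley (1933).

Section 2 presents the model. Section 3 contains the framework and the main results, and Section 4 applies them to particular losses. Intermediary results are in Section 5 and proofs in Section 6.

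**Notations.** For a matrix $M$, $\|M\|_s$ and $\|M\|_F$ are the spectral and Frobenius norms. We write $\|M\|_\infty$ for the largest absolute row sum, $\|M\|_{\max}$ for the largest absolute entry and $\|M\|_1$ for the sum of the absolute entries. For symmetric $M$, $\|M\|_{\max}\le\|M\|_s\le\|M\|_\infty$. The matrix $M_{\mathcal E}$ keeps the entries indexed by $\mathcal E$ and sets the others to zero, and $\langle M,M'\rangle=\mathrm{tr}(M^\top M')$. In proofs, the constants $C,c>0$ may change from line to line. They never depend on $(d,T,\lambda)$.

## 2 High dimensional VAR

Consider a stationary $N$-dimensional process

$$\boldsymbol Y_t=A_1\boldsymbol Y_{t-1}+\dots+A_p\boldsymbol Y_{t-p}+\boldsymbol u_t,\qquad \boldsymbol u_t\ \text{i.i.d. }\mathcal N(0,\Sigma_u).$$

The order $p$ is fixed, and $p=0$ corresponds to independent observations. Put $\boldsymbol X_t=(\boldsymbol Y_{t-p}^\top,\dots,\boldsymbol Y_t^\top)^\top$, $d=N(p+1)$ and

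$$\Theta_0=\mathrm{Var}(\boldsymbol X_t)^{-1},\qquad \widehat S=\frac1T\sum_{t=1}^T\boldsymbol X_t\boldsymbol X_t^\top,\qquad \xi=\widehat S-\Theta_0^{-1}.$$

The class $\mathcal P(s_0,\kappa)$ consists of the processes with two properties:

- each row of $\Theta_0$ has at most $s_0$ non-zero entries;
- for every $t$, the eigenvalues of $\mathrm{Var}((\boldsymbol Y_1^\top,\dots,\boldsymbol Y_t^\top)^\top)$ lie in $[1/\kappa,\kappa]$.

The following deviation bounds are standard; see Basu and Michailidis (2015).

**Lemma 2.1.** *There is $C=C(\kappa,p)$ such that, for every process in $\mathcal P(s_0,\kappa)$, with probability at least $1-1/d$,*

$$\|\xi\|_{\max}\le C\sqrt{\log(d)/T}\ \text{ if }T\ge\log d,\qquad \|\xi\|_s\le C\sqrt{d/T}\ \text{ if }T\ge d .$$

## 3 Inference through penalized spectral scores

### 3.1 Framework

Let $m$ be a function on $(0,\infty)^2$. For positive definite matrices with spectral decompositions $M=\sum_a a\Pi_a$ and $M'=\sum_b b\Pi'_b$, define

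$$m(M,M')[Z]=\sum_{a,b}m(a,b)\,\Pi_aZ\Pi'_b,\qquad m(M)=m(M,M).$$

The divided difference of a function $G$ is $G^{[1]}(a,b)=\int_0^1G'(ta+(1-t)b)\,dt$. Multiplying by $\Pi_a$ and $\Pi_b'$ shows that

$$G(M)-G(M')=G^{[1]}(M,M')[M-M']. \tag{1}$$

In particular $G^{[1]}(M)$ is the derivative of $G$ at $M$ (Bhatia, 1997, Chapter V).

**Assumption 1.** *The score is a finite sum*

$$\Psi(\Theta,S)=\sum_l m_l(\Theta)\big[G_l(\Theta)-G_l(S^{-1})\big].$$

*The $G_l$ are real-analytic on $(0,\infty)$, the $m_l$ are symmetric and real-analytic on $(0,\infty)^2$, and none depends on $(d,T)$. The kernel $h=\sum_l m_lG_l^{[1]}$ is positive.*

The score vanishes at $\Theta=S^{-1}$, and its Jacobian there is $h(\Theta)$. We call $\Psi$ **flat** if $h$ is constant and **curved** otherwise. We call it **affine** if

$$\Psi(\Theta,S)=m(\Theta)[S-\Theta^{-1}],$$

which is the case of a single term with $G(t)=-1/t$. An affine score remains defined when $S$ is singular.

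Let $\phi=\mathrm{tr}f$, with $f$ real-analytic and $f''>0$ on $(0,\infty)$. Its Bregman divergence is $\mathcal D_\phi(M,M')=\phi(M)-\phi(M')-\langle f'(M'),M-M'\rangle$. It generates two families of losses whose gradients satisfy Assumption 1.

**(I)** The losses of Poignard and Asai (2021) are $\eta\mathcal D_\phi(\Theta,\widehat S^{-1})+(1-\eta)\mathcal D_\phi(\widehat S^{-1},\Theta)$ with $\eta\in[0,1]$. Their gradient is

$$\eta\{f'(\Theta)-f'(\widehat S^{-1})\}+(1-\eta)(f')^{[1]}(\Theta)[\Theta-\widehat S^{-1}].$$

**(II)** The losses $\mathcal D_\phi(\widehat S,\Theta^{-1})$, with the term $\phi(\widehat S)$ dropped, have affine gradients with $m(a,b)=(f')^{[1]}(1/a,1/b)/(ab)$. The choice $f(t)=-\log t$ gives the Gaussian likelihood, with $m=1$. The choice $f(t)=1/(2t)$ gives the D-trace loss.

**Assumption 2.** *The penalty $\boldsymbol p_\lambda$ is even and continuous. For $x>0$ it is given by one of the following.*

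- *LASSO: $\boldsymbol p_\lambda'(x)=\lambda$, with $\mu=0$.*
- *SCAD: $\boldsymbol p_\lambda'(x)=\min\{\lambda,(b_{\rm scad}\lambda-x)_+/(b_{\rm scad}-1)\}$, with $b_{\rm scad}>2$ and $\mu=1/(b_{\rm scad}-1)$.*
- *MCP: $\boldsymbol p_\lambda'(x)=(\lambda-x/b_{\rm mcp})_+$, with $b_{\rm mcp}>0$ and $\mu=1/b_{\rm mcp}$.*

*The shape parameter is fixed, $\lambda\ge0$ is deterministic, and $\mu<h(1,1)$.*

The function $\boldsymbol p_\lambda(x)+\mu x^2/2$ is convex. We set $\partial\boldsymbol p_\lambda(0)=[-\lambda,\lambda]$, and $\partial\boldsymbol p_\lambda(x)=\{\boldsymbol p'_\lambda(x)\}$ for $x\neq0$. A **solution** is a positive definite matrix $\Theta$ such that

$$-\Psi(\Theta,\widehat S)_{ij}\in\partial\boldsymbol p_\lambda(\Theta_{ij})\quad\text{for all }i,j. \tag{2}$$

If $\Psi$ is the gradient of a loss, the solutions are the stationary points of the penalized criterion. The proofs are unchanged if the diagonal is left unpenalized.

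Assumptions 1 and 2 are in force from now on, and constants may depend on the score and on the shape of the penalty. The noise level is

$$\nu_T=\sqrt{\log(d)/T}+\chi\,d/T,\qquad \chi=0\ \text{ for affine scores},\quad \chi=1\ \text{ otherwise}.$$

**Proposition 3.1.** *(i) A loss of family (I) is flat if and only if it is a multiple of $\|\Theta-\widehat S^{-1}\|_F^2$.*

*(ii) An affine score is flat if and only if it is a multiple of $\Theta S\Theta-\Theta$. For $d\ge2$, this score is not the gradient of any loss. Hence every loss of family (II) is curved.*

### 3.2 Error bounds

For flat scores, the bias created by the penalty stays in the entry where it arises.

**Theorem 3.2.** *Let $h\equiv h_0$, and fix $p,s_0,\kappa$. There are $C,c>0$ such that, for every process in $\mathcal P(s_0,\kappa)$ and every $\lambda\in[C\nu_T,c]$, the following holds with probability at least $1-1/d$. There is a solution $\widehat\Theta$ whose support is contained in that of $\Theta_0$, and*

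$$\|\widehat\Theta-\Theta_0\|_{\max}\le2\lambda/h_0,\qquad \|\widehat\Theta-\Theta_0\|_s\le\|\widehat\Theta-\Theta_0\|_\infty\le2s_0\lambda/h_0 .$$

Our main result shows that any departure from flatness destroys the operator norm bounds.

**Theorem 3.3.** *Let $\Psi$ be curved, and fix $p\ge0$, $\kappa>1$ and $\delta\in(0,1)$. There are $s_0,C,c>0$ with the following property. Let $N\ge C$ and $\lambda\in[C\nu_T,c]$, and put*

$$\varepsilon=c\min\{1,\lambda d^{(1-\delta)/2}\}.$$

*Then there is a process in $\mathcal P(s_0,\kappa)$, depending on $\lambda$, for which the following holds with probability at least $1-1/d$.*

*(i) There is a solution $\widehat\Theta$ with $\|\widehat\Theta-\Theta_0\|_{\max}\le C\lambda$ and $\|\widehat\Theta-\Theta_0\|_s\ge\varepsilon$. One of its rows has at least $\varepsilon/\lambda$ non-zero entries outside the support of $\Theta_0$.*

*(ii) Every other solution satisfies $\|\Theta-\Theta_0\|_\infty\ge c$.*

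*(iii) Every other solution satisfies $\|\Theta-\Theta_0\|_s\ge c$ if $T\ge Cd$, or if $\Psi$ is the Gaussian likelihood score. There is no other solution if $\Psi$ is a gradient and the penalized criterion is convex.*

*For $p=1$, the process has a diagonal $\Sigma_u$. For the LASSO, all non-zero entries of $\Theta_0$ are at least $c$ in absolute value.*

Changing the regularization parameter does not help.

**Theorem 3.4.** *Let $\Psi$ be curved, $p=1$ and $\delta\in(0,1)$. There are $s_0,\kappa,C,c>0$ and a sequence $\pi_d\to1$ with the following property. For every $N\ge C$, every $T$ and every $\lambda\ge0$, there is a process in $\mathcal P(s_0,\kappa)$ such that, with probability at least $\pi_d$, every solution $\Theta$ satisfies:*

*(i) $\|\Theta-\Theta_0\|_s\ge c\sqrt{d^{1-\delta}/T}$, if $T\ge d^2$;*

*(ii) $\|\Theta-\Theta_0\|_\infty\ge c\min\{1,\sqrt{d^{1-\delta}/T}\}$, if $\Psi$ is affine and $T\ge C\log d$.*

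**Remark.** (i) The bound in Theorem 3.4(i) is sharp up to the factor $d^{\delta/2}$. Indeed, $\widehat S^{-1}$ is a solution for $\lambda=0$, and its spectral error is $O(\sqrt{d/T})$. In the worst case, penalizing a curved loss therefore gains almost nothing over inverting $\widehat S$.

(ii) A side constraint $\|\Theta\|_1\le R$ with $R\ge2\|\Theta_0\|_1$ does not affect Theorem 3.4. Take $c<1/\kappa$. A matrix that violates either bound has $\|\Theta-\Theta_0\|_1<d/\kappa\le\|\Theta_0\|_1$, so the constraint is inactive there.

Call an error bound **attainable** if, for every $(s_0,\kappa)$, some deterministic $\lambda$ yields a solution that satisfies it, with probability tending to one uniformly over $\mathcal P(s_0,\kappa)$. The constants in the bound may depend on $(s_0,\kappa)$.

**Corollary 3.5.** *Let $p=1$ and $d\to\infty$.*

*(i) If $T\ge d^2$, the bound $\|\widehat\Theta-\Theta_0\|_s=O(\sqrt{\log(d)/T})$ is attainable if and only if $\Psi$ is flat. Within families (I) and (II), it is attainable only by least squares.*

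*(ii) Let $\Psi$ be affine and $T=\lceil d^\alpha\rceil$ with $0<\alpha<1$. The bound $\|\widehat\Theta-\Theta_0\|_\infty=o(1)$ is attainable if and only if $\Psi$ is a multiple of $\Theta S\Theta-\Theta$. In particular, no loss of family (II) attains it.*

### 3.3 Support recovery

**Corollary 3.6.** *(i) In Theorem 3.2, suppose that the non-zero entries of $\Theta_0$ exceed $2\lambda/h_0$ in absolute value. Then $\widehat\Theta$ has the same signed support as $\Theta_0$.*

*(ii) In Theorem 3.3 with the LASSO, the non-zero entries of $\Theta_0$ are at least $c$ in absolute value. Yet, on the event of that theorem, every solution with $\|\Theta-\Theta_0\|_\infty<c$ has a row with at least $c\min\{1/\lambda,d^{(1-\delta)/2}\}$ false non-zero entries.*

**Remark.** (i) Part (i) includes the LASSO with least squares, which the remark after Corollary 3.8 of Poignard and Asai (2021) excludes. The Hessian of this loss is diagonal, so its incoherence constant is zero.

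(ii) For the SCAD and the MCP, the process of Theorem 3.3 has some true entries of order $\lambda$. It does not contradict oracle results that assume a minimum signal condition.

## 4 Applications

### 4.1 The usual losses

| Loss or score | $h(a,b)$ | Type | Affine |
|---|---|---|---|
| Stein | $1/(ab)$ | curved | for $\eta=1$ |
| von Neumann | $(\log a-\log b)/(a-b)$ | curved | no |
| D-trace | $(a+b)/(2ab)$ | curved | yes |
| Least squares | $2$ | flat | no |
| $\Theta S\Theta-\Theta$ | $1$ | flat | yes |

The LASSO-penalized D-trace and likelihood criteria are convex. Take $\lambda=C\sqrt{\log(d)/T}$ with $C$ large, and $\log d\ll T\le d^{1-\delta}$. By Theorem 3.3, neither estimator is uniformly consistent in spectral norm, even for independent observations.

For least squares, Theorem 3.2 gives an error of order $\sqrt{\log(d)/T}+d/T$, which vanishes when $T\gg d$.

### 4.2 Computing the flat affine estimator

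Let $\mathrm{soft}_\lambda$ denote entrywise soft thresholding. For the score $\Theta S\Theta-\Theta$ and the LASSO, solutions are the positive definite fixed points of

$$\Theta\longmapsto\mathrm{soft}_\lambda\big(2\Theta-\Theta\widehat S\Theta\big). \tag{3}$$

The inner map is the de-sparsifying step of Janková and van de Geer (2015), who also threshold it. What is new here is that no other affine score can replace it, in the sense of Corollary 3.5(ii).

**Proposition 4.1.** *Fix $p,s_0,\kappa$. There are $C,c>0$ such that, on $\mathcal P(s_0,\kappa)$ and for $\lambda\in[C\nu_T,c]$, the following holds with probability at least $1-1/d$. From any symmetric starting value within $c\sqrt\lambda$ of $\Theta_0$ in $\|\cdot\|_\infty$, the iteration (3) converges geometrically to a solution with the properties stated in Theorem 3.2.*

### 4.3 Scope

The lower bounds are worst-case statements, and the constant $s_0$ is large. They do not cover data-driven choices of $\lambda$, non-spectral losses or other penalties. When $T<d$, the spectral lower bound for all solutions is proved only in the cases of Theorem 3.3(iii) and for the stated range of $\lambda$. In the remaining cases the bound is in $\|\cdot\|_\infty$.

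## 5 Technical appendix

### 5.1 Intermediary results

Fix $(s_0,\kappa)$. A symmetric matrix is **elementary** if it has at most $s_0$ non-zero entries per row and at most six distinct eigenvalues, all in $[1/\kappa,\kappa]$. In this subsection, $\Theta_0$ has its spectrum in $[1/\kappa,\kappa]$ and $D=\Theta-\Theta_0$.

**Lemma 5.1.** *There are $\varrho_0,C>0$, depending only on $(\Psi,s_0,\kappa)$, such that the following holds.*

*(i) If $\|D\|_s,\|\xi\|_s\le\varrho_0$, then*

$$\big\|\Psi(\Theta,\widehat S)-h(\Theta_0)[D+\Theta_0\xi\Theta_0]\big\|_s\le C(\|D\|_s+\|\xi\|_s)^2 .$$

*(ii) Let $\bar\Theta$ be elementary. Then $h(\bar\Theta)$ and its inverse have norm at most $C$ as operators for $\|\cdot\|_{\max}$. If $\Theta$ and $\Theta_0$ are within $\varrho\le\varrho_0$ of $\bar\Theta$ in $\|\cdot\|_\infty$, and $\chi\|\xi\|_s\le\varrho_0$, then*

$$\big\|\Psi(\Theta,\widehat S)-h(\bar\Theta)[D+\Theta_0\xi\Theta_0]\big\|_{\max}\le C\varrho\,(\|D\|_{\max}+\|\xi\|_{\max})+C\chi\|\xi\|_s^2 .$$

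**Lemma 5.2.** *Let $\bar\Theta$ be elementary, with $h\ge\mu+\alpha$ on pairs of its eigenvalues for some $\alpha>0$. Let $\mathcal E$ be a set of entries with at most $\varrho/\lambda$ elements per row. Let $\widehat\Theta$ be a solution such that:*

- *outside $\mathcal E$, $\widehat\Theta_{ij}=0$ and $|\Psi(\widehat\Theta,\widehat S)_{ij}|\le\lambda/2$;*
- *$\widehat\Theta$ and $\Theta_0$ are within $\varrho$ of $\bar\Theta$ in $\|\cdot\|_\infty$;*
- *$\|\widehat\Theta-\Theta_0\|_{\max}\le K\lambda$ and $\|\xi\|_{\max}\le K\lambda$.*

*If $\varrho$ is small enough in terms of $(\Psi,s_0,\kappa,\alpha,K)$, then a solution $\Theta'$ equals $\widehat\Theta$ in each of the following cases:*

*(a) $\|\Theta'-\bar\Theta\|_s\le\varrho$, and either $\|\xi\|_s\le\varrho$ or $\Psi$ is the Gaussian likelihood score;*

*(b) $\|\Theta'-\bar\Theta\|_\infty\le\varrho$ and $\Psi$ is affine.*

### 5.2 The network

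The construction rests on a two-valued pattern that has mean zero, while its signs have a non-zero mean. The derivative of the penalty sees the signs. A layer of true coefficients collects their mean and pushes a new copy of the pattern over the threshold, on a larger block.

The parameters are a prime $q\equiv3\pmod4$, two powers of $q$ with $q\le w<n=q^{k+1}$, an integer $r\ge1$ and an even integer $L\ge2$. Put $g=\sqrt{w/(1+1/q)}$.

**The pattern.** Let $\sigma(t)=1$ if $t$ is a non-zero square in $\mathbb F_q$, and $\sigma(t)=-1$ otherwise. Then $\sum_t\sigma(t)=-1$, and $\sum_t\sigma(t)\sigma(t+u)=-1$ for $u\ne0$ (Paley, 1933).

A *label* is one of the $n$ pairs $x=(x_0,\bar x)\in\mathbb F_q\times\mathbb F_q^k$. Define the symmetric $n\times n$ matrices

$$P_{yx}=\sigma(y_0+x_0+\bar y^\top\bar x)+\frac1q,\qquad Q_{yx}=\mathbf 1\{\bar y=\bar x\}\Big(\mathbf 1\{y_0=x_0\}-\frac1q\Big).$$

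Thus $\mathrm{sign}(P_{yx})=P_{yx}-1/q$ and $\sum_{y_0}P_{yx}=0$. The matrix $Q$ is an orthogonal projection.

**The variables.** Take $p+1$ complete $n$-ary trees of height $L$, with leaves at height $0$. The children $vx$ of a vertex $v$ are indexed by labels $x$. A vertex $v$ at height $\ell$ carries a set $\mathcal N_v$ of

$$z_\ell=nwr^2\,(n/w)^{\lfloor\ell/2\rfloor}$$

variables. Split $\mathcal N_v$ into *cells* of $q$ variables. Arrange the cells in disjoint grids with $wr/q$ rows and $nr/q$ columns.

A row of a grid is an *output group* and has $nr$ variables. A column is an *input group* and has $wr$ variables. Within each output group, assign each $\bar y\in\mathbb F_q^k$ to $r$ cells. The variables of such a cell receive the labels $(y_0,\bar y)$, $y_0\in\mathbb F_q$.

The *side* of a variable is the parity of its height. We also allow any number of isolated variables, placed on side $0$.

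**The true edges.** Let $v$ have height $\ell\ge2$. Since $z_\ell/(nr)=z_{\ell-2}/(wr)$, it has as many output groups as each grandchild has input groups. Its $j$-th *module* consists of its $j$-th output group and the $j$-th input group of each of its $n^2$ grandchildren.

A module has $nr+n^2wr$ variables, all on one side. A variable lies in at most two modules, and two distinct modules share at most one cell.

If $i$ is an output of a module of $v$ with label $y$, and $j\in\mathcal N_{vxx'}$ is an input of the same module, put

$$U_{ij}=\frac{g}{nwr}P_{yx}.$$

All other entries of $U$ are zero. Let $V=U+U^\top$. Let $\mathcal C$ consist of the diagonal and of all pairs of variables in a common module.

**The false edges.** Let $1\le\ell\le L$. For $v$ at height $\ell$, $i\in\mathcal N_v$ with label $y$, and $j\in\mathcal N_{vx}$, put

$$(\mathsf P_\ell)_{ij}=P_{yx},\qquad(\mathsf J_\ell)_{ij}=1 .$$

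All other entries are zero, and $\mathsf P_{L+1}=0$. We call $\mathsf P_\ell$, $\mathsf J_\ell$ and their transposes *generators*, and write $\mathcal F$ for the union of their supports. Pairs in $\mathcal C$ lie on one side, whereas pairs in $\mathcal F$ join opposite sides.

**Lemma 5.3.** *With $C$ depending only on $(q,w,n)$, the following holds.*

*(i) $V^3=V$, $\|V^2\|_\infty\le4$ and $\|V\|_\infty\le C$.*

*(ii) If $Z$ is supported on $\mathcal C$ and $(i,j)\notin\mathcal C$, then $|(V^aZV^b)_{ij}|\le C\|Z\|_{\max}/r$ for $0\le a,b\le2$.*

*(iii) $V\mathsf P_\ell^\top=0$ and $V\mathsf J_\ell^\top=g\mathsf P_{\ell+1}$, while $V\mathsf P_\ell$ and $V\mathsf J_\ell$ have entries bounded by $2/g$. For every generator $Z$, $VZV=0$, and $(VZ)_{\mathcal F}$ and $(V^2Z)_{\mathcal F}$ are multiples of generators.*

### 5.3 The linearized equation

**Proposition 5.4.** *Let $\Psi$ be curved and $\delta\in(0,1)$. Let $I\subset(0,\infty)$ be a compact interval with $1$ in its interior, such that $h>\mu$ on $I^2$. One can choose, independently of $(L,d,\lambda)$:*

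- *parameters $q,w,n,r$ with $n\ge w^{1/\delta}$;*
- *numbers $t_j,\epsilon_j$ with $t_j\pm\epsilon_j\in I$, for $j=0,1$;*
- *positive constants $b_*,\tau_0,\upsilon$ and $K\ge1$,*

*so that the following holds. Let $\bar\Theta$ be block diagonal and equal to $t_j\mathrm{Id}+\epsilon_jV$ on side $j$. Put $\mathcal H=h(\bar\Theta)$ and*

$$\Theta_0=\bar\Theta+\lambda\tau(\mathsf P_1+\mathsf P_1^\top), \tag{4}$$

*where $\tau=\tau_0$, or any $\tau\ge\tau_0$ for the LASSO. There is a continuous map $E\mapsto Z$, defined for symmetric $E$ with $\|E\|_{\max}\le\upsilon$, such that:*

*(a) $Z$ is symmetric and supported on $\mathcal C\cup\mathcal F$, with $\|Z\|_{\max}\le K$;*

*(b) $-\lambda(\mathcal HZ+E)_{ij}\in\partial\boldsymbol p_\lambda((\Theta_0+\lambda Z)_{ij})$ for all $i,j$, and $|(\mathcal HZ+E)_{ij}|\le1/2$ outside $\mathcal C\cup\mathcal F$;*

*(c) on the support of $\mathsf J_L$, the entries of $Z$ are within $b_*/4$ of those of $b_*(2\mathsf P_L+\mathsf J_L)$.*

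## 6 Proofs

**Proof of Lemma 2.1.** For a unit vector $v$, the Gaussian vector $(v^\top\boldsymbol X_t)_{t\le T}$ has a covariance matrix of norm at most $(p+1)\kappa$. After diagonalizing it, Bernstein's inequality gives

$$\mathbb P(|v^\top\xi v|>x)\le2\exp(-cT\min\{x^2,x\}).$$

For the first bound, take a union bound over the vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$. For the second, use a $1/4$-net of the unit sphere with at most $9^d$ points. □

**Proof of Proposition 3.1.** In family (I), $h=(f')^{[1]}$ for every $\eta$. It is constant exactly when $f$ is quadratic.

For an affine score, $h(a,b)=m(a,b)/(ab)$. Hence $h\equiv h_0$ means $\Psi=h_0(\Theta S\Theta-\Theta)$. For $h_0=1$, the Jacobian is the bilinear form

$$(Z,Z')\mapsto2\,\mathrm{tr}(Z'ZS\Theta)-\mathrm{tr}(Z'Z).$$

Take $Z=e_ie_i^\top$ and $Z'=e_ie_j^\top+e_je_i^\top$ with $i\neq j$. Exchanging them changes the value by $\pm2\{(S\Theta)_{ij}-(S\Theta)_{ji}\}$. The Jacobian is therefore not symmetric when $S$ and $\Theta$ do not commute, so $\Psi$ is not a gradient. □

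**Proof of Lemma 5.1.** The kernels $m_l$, $G_l^{[1]}$, $h$ and $1/h$ extend holomorphically to $\mathcal U^2$, for some complex neighbourhood $\mathcal U$ of $[1/\kappa,\kappa]$. Fix a contour in $\mathcal U$ around this interval, and write $R_M(z)=(z-M)^{-1}$. If $m$ is one of these kernels and the spectra of $M,M'$ are close enough to the interval, Cauchy's formula gives

$$m(M,M')[Z]=\frac1{(2\pi i)^2}\oint\!\!\oint m(z,z')\,R_M(z)\,Z\,R_{M'}(z')\,dz\,dz' . \tag{5}$$

The resolvents are bounded in spectral norm on the contour, and $R_M-R_{M'}=R_M(M-M')R_{M'}$. Hence $m(M,M')$ is a bounded operator for $\|\cdot\|_s$ and for $\|\cdot\|_F$. In both cases it is Lipschitz in $(M,M')$ with respect to the spectral norm.

If $\bar\Theta$ is elementary, $R_{\bar\Theta}(z)$ is a polynomial of degree at most five in $\bar\Theta$. It has at most $s_0^5$ non-zero entries per row, so $\|R_{\bar\Theta}(z)\|_\infty\le C$. For $\|M-\bar\Theta\|_\infty\le\varrho\le\varrho_0$, a Neumann series then gives

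$$\|R_M(z)\|_\infty\le C,\qquad\|R_M(z)-R_{\bar\Theta}(z)\|_\infty\le C\varrho. \tag{6}$$

Resolvents equal their transposes, so $\|RZR'\|_{\max}\le\|R\|_\infty\|Z\|_{\max}\|R'\|_\infty$. For two such matrices $M,M'$, it follows that

$$\|m(M,M')[Z]\|_{\max}\le C\|Z\|_{\max},\qquad\|m(M,M')[Z]-m(\bar\Theta)[Z]\|_{\max}\le C\varrho\|Z\|_{\max}. \tag{7}$$

In particular, $h(\bar\Theta)$ and its inverse $(1/h)(\bar\Theta)$ are bounded for $\|\cdot\|_{\max}$.

For small $\|\xi\|_s$ we have $\Theta_0-\widehat S^{-1}=\Theta_0\xi\Theta_0+O(\|\xi\|_s^2)$ in spectral norm. Thus (1) yields

$$G_l(\Theta)-G_l(\widehat S^{-1})=G_l^{[1]}(\Theta,\Theta_0)[D]+G_l^{[1]}(\Theta_0)[\Theta_0\xi\Theta_0]+\Xi_l,\qquad\|\Xi_l\|_s\le C\|\xi\|_s^2 . \tag{8}$$

For an affine score, (8) holds with $\Xi_l=0$ for every $\xi$. Now apply $m_l(\Theta)$ and sum over $l$. Replacing each operator by its value at $\Theta_0$ gives (i). Replacing it by its value at $\bar\Theta$, using (7) and $\|\Theta_0\|_\infty\le C$, gives (ii). □

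**Proof of Lemma 5.2.** Put $\Delta=\Theta'-\widehat\Theta$, $\Psi'=\Psi(\Theta',\widehat S)$ and $\widehat\Psi=\Psi(\widehat\Theta,\widehat S)$. By (2) and the convexity of $\boldsymbol p_\lambda(x)+\mu x^2/2$,

$$(\Psi'-\widehat\Psi)_{ij}\Delta_{ij}\le\mu\Delta_{ij}^2 .$$

Outside $\mathcal E$ we have more: $-\Psi'_{ij}\Delta_{ij}\ge\lambda|\Delta_{ij}|-\mu\Delta_{ij}^2$ and $|\widehat\Psi_{ij}|\le\lambda/2$. Summing over all entries gives

$$\langle\Psi'-\widehat\Psi,\Delta\rangle\le\mu\|\Delta\|_F^2-\tfrac\lambda2\|\Delta_{\mathcal E^c}\|_1 .$$

With $W_l=G_l(\widehat\Theta)-G_l(\widehat S^{-1})$, we can write

$$\Psi'-\widehat\Psi=\sum_lm_l(\Theta')\big[G_l^{[1]}(\Theta',\widehat\Theta)[\Delta]\big]+\sum_l\{m_l(\Theta')-m_l(\widehat\Theta)\}[W_l].$$

The first sum differs from $h(\bar\Theta)[\Delta]$ by at most $C\varrho\|\Delta\|_F$ in Frobenius norm. Let $J$ be the inner product of the second sum with $\Delta$. Then

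$$(\alpha-C\varrho)\|\Delta\|_F^2+\tfrac\lambda2\|\Delta_{\mathcal E^c}\|_1\le|J|. \tag{9}$$

By (5) and the resolvent identity, $J$ is a finite sum of contour integrals of terms $\mathrm{tr}(\Delta R_1\Delta\,R_2W_lR_3)$, with bounded weights. The $R_i$ are resolvents of $\Theta'$ or $\widehat\Theta$.

In case (a), $J=0$ for the likelihood score, since $m$ is constant. Otherwise $\|W_l\|_s\le C\varrho$ by (8), so $|J|\le C\varrho\|\Delta\|_F^2$.

In case (b), $\|W_1\|_{\max}\le C\lambda$ by (7) and (8). Let $u_i$ be the absolute sum of row $i$ of $\Delta$. By (6),

$$\|\Delta R_1\Delta\|_1\le\sum_{i,j}u_i|(R_1)_{ij}|u_j\le C\sum_iu_i^2 .$$

Split each row along $\mathcal E$. Use the Cauchy–Schwarz inequality on $\mathcal E$, and $\|\Delta\|_\infty\le2\varrho$ outside it. This gives

$$|J|\le C\lambda\sum_iu_i^2\le C\varrho\|\Delta\|_F^2+C\varrho\lambda\|\Delta_{\mathcal E^c}\|_1 .$$

In both cases, (9) forces $\Delta=0$ when $\varrho$ is small. □

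**Proof of Lemma 5.3.** *Proof of point (i).* The identities for $\sigma$ give

$$\sum_t\big(\sigma(t)+\tfrac1q\big)\big(\sigma(t+u)+\tfrac1q\big)=(q+1)\big(\mathbf 1\{u=0\}-\tfrac1q\big).$$

In $(P^2)_{y\tilde y}$, the sum over $x_0$ has this form with $u=\tilde y_0-y_0+(\bar{\tilde y}-\bar y)^\top\bar x$. If $\bar{\tilde y}\ne\bar y$, then $u$ is equidistributed as $\bar x$ varies, and the total is zero. Hence $P^2=(1+1/q)nQ$.

Consequently, within a module:

- $UU^\top$ has entries $Q_{y\tilde y}/r$ between outputs with labels $y$ and $\tilde y$;
- $U^\top U$ has entries $Q_{x\tilde x}/(nwr)$ between inputs below the children $vx$ and $v\tilde x$.

All their other entries vanish. Both matrices are orthogonal projections with $\|\cdot\|_\infty\le2$.

Each row of $U$ is constant on cells, and each column sums to zero on cells. So $U^2=0$, $V^2=UU^\top+U^\top U$ and $V^3=V$. Finally, each row of $V$ has $O(r)$ non-zero entries, of size $O(1/r)$.

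*Proof of point (ii).* The entries of $V$ and $V^2$ are $O(1/r)$ and vanish unless both indices lie in a common module.

A non-zero term of $\sum_l(V^a)_{il}Z_{lj}$, with $a\ge1$, has $l$ in a module of $i$ and in a different module of $j$. There are at most $4q$ such terms. The case of $ZV^b$ is symmetric.

For $a,b\ge1$, we count the pairs $(l,l')\in\mathcal C\cap(\mathcal G\times\mathcal G')$, where $\mathcal G\ni i$ and $\mathcal G'\ni j$ are distinct modules. An index $l\notin\mathcal G'$ has at most $2q$ partners in $\mathcal G'$, and at most $q$ indices lie in $\mathcal G\cap\mathcal G'$. So there are $O(r)$ terms, each of size $O(r^{-2})\|Z\|_{\max}$.

*Proof of point (iii).* The matrix $\mathsf P_\ell$ has the same two cell properties as $U$, and $\mathsf J_\ell$ is constant on cells in both indices. Therefore

$$U\mathsf P_\ell=\mathsf P_\ell U=\mathsf J_\ell U=\mathsf J_\ell^\top U=0 .$$

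Let $i\in\mathcal N_v$ have label $y$, and let $j\in\mathcal N_{vx}$ have label $\tilde y$, where $vx$ is at height $\ell$. The module with output $i$ has $wr$ inputs in each $\mathcal N_{vxx'}$. Hence

$$(U\mathsf J_\ell^\top)_{ij}=gP_{yx},\qquad(U\mathsf P_\ell^\top)_{ij}=\frac gnP_{yx}\sum_{x'}P_{\tilde yx'}=0,$$

and all other entries of these products vanish. This proves $V\mathsf J_\ell^\top=g\mathsf P_{\ell+1}$ and $V\mathsf P_\ell^\top=0$. These two identities imply $VZV=0$ for every generator.

The remaining products are as follows.

- $V\mathsf P_\ell=U^\top\mathsf P_\ell$ is zero for $\ell=1$. For $\ell\ge2$, its entries are $Q_{\tilde xx}/g$ on $\mathcal N_{v\tilde xx'}\times\mathcal N_{vx}$. Its restriction to $\mathcal F$ is $(1-1/q)\mathsf J_{\ell-1}^\top/g$.
- $V\mathsf J_\ell=U\mathsf J_\ell$ has non-zero entries $gP_{yx}/n$, which are bounded by $2/g$ because $n\ge g^2$. They join heights $\ell+2$ and $\ell-1$, so they lie outside $\mathcal F$.
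- $V^2\mathsf P_\ell^\top=0$ and $V^2\mathsf J_\ell^\top=gV\mathsf P_{\ell+1}$.
- $V^2\mathsf P_1=0$, and $V^2\mathsf P_\ell=V^3\mathsf J_{\ell-1}^\top/g=\mathsf P_\ell$ for $\ell\ge2$.
- $V^2\mathsf J_\ell=U^\top U\mathsf J_\ell$ restricts on $\mathcal F$ to $(1-1/q)\mathsf J_\ell/n$ for $\ell\le L-2$, and is zero otherwise. □

**Proof of Proposition 5.4.**

*Step 1: constants.* The kernel $h$ is analytic, symmetric and not constant. So the analytic function $\partial_1h(a,b)\,\partial_1h(b,a)$ is not identically zero. Choose $(t_0,t_1)$ in the interior of $I^2$ where it does not vanish.

Let $\mu_0=\mu$ for the MCP and $\mu_0=0$ otherwise. Let $u_0$ be $\infty$, $1$ or $b_{\rm mcp}$ for the LASSO, SCAD or MCP respectively. Then

$$\lambda^{-1}\boldsymbol p_\lambda'(\lambda u)=\mathrm{sign}(u)-\mu_0u\qquad\text{for }0<|u|\le u_0. \tag{10}$$

Put $h_*=h(t_0,t_1)-\mu_0>0$. Choose $q$ so large that $b_*=1/(qh_*)\le u_0/4$. Set

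$$M=(q+2)h_*,\qquad\tau_0=\frac{1+2/q}{h(t_0,t_1)},\qquad\epsilon_j=-\frac{M}{g\,\partial_1h(t_j,t_{1-j})}.$$

For large $w$, we have $t_j\pm\epsilon_j\in I$.

The spectrum of $V$ lies in $\{-1,0,1\}$. On matrices with rows on side $j$ and columns on side $j'$, we therefore have

$$\mathcal HZ=\sum_{a,b=0}^2c_{ab}V^aZV^b, \tag{11}$$

where the polynomial $\sum c_{ab}u^av^b$ interpolates $h(t_j+\epsilon_ju,\,t_{j'}+\epsilon_{j'}v)$ on $\{-1,0,1\}^2$. The same holds for $\mathcal H^{-1}$, with $1/h$ in place of $h$. Since $\mathcal H$ preserves these blocks, the parts of $Z$ on $\mathcal F$ and on $\mathcal C$ can be constructed separately.

*Step 2: the solution on $\mathcal F$ for $E=0$.* Write $\tilde Z=Z+Z^\top$. Let $\mathcal V$ be the space of matrices $Z=\sum_\ell(a_\ell\tilde{\mathsf P}_\ell+b_\ell\tilde{\mathsf J}_\ell)$. Their coefficients satisfy $|a_\ell|,|b_\ell|\le\|Z\|_{\max}$.

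By Lemma 5.3(iii), the terms of (11) with $a,b\ge1$ vanish on $\mathcal V$. Thus

$$\mathcal HZ=h(t_0,t_1)Z+\Phi Z+Z\Phi,$$

where $\Phi=\beta_jV+\gamma_jV^2$ on side $j$, and

$$\gamma_j\pm\beta_j=h(t_j\pm\epsilon_j,t_{1-j})-h(t_j,t_{1-j}).$$

Taylor's formula gives $g\beta_j=-M+O(1/w)$ and $\gamma_j=O(1/w)$. For different $\ell$, the matrices $V\mathsf P_\ell$ occupy different columns, and so do the matrices $V\mathsf J_\ell$. Lemma 5.3(i) and (iii) now give, for $Z\in\mathcal V$,

$$(\mathcal H-\mu_0)Z=(h_*-\mathcal M)Z+\mathcal RZ,\qquad\mathcal MZ=M\sum_\ell b_\ell\tilde{\mathsf P}_{\ell+1},\qquad\|\mathcal RZ\|_{\max}\le\frac Cw\|Z\|_{\max}.$$

Here $(\mathcal RZ)_{\mathcal F}\in\mathcal V$, and $C$ does not depend on $(w,n,r,L)$. Since $\mathcal M^2=0$, the inverse of $h_*-\mathcal M$ on $\mathcal V$ is also bounded independently of these parameters.

Let $\mathsf S=\sum_\ell(\tilde{\mathsf P}_\ell-\tilde{\mathsf J}_\ell/q)$ be the sign matrix of $\sum_\ell\tilde{\mathsf P}_\ell$. For $Z$ supported on $\mathcal F$, consider

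$$\big((\mathcal H-\mu_0)Z\big)_{\mathcal F}=-\mathsf S+\mu_0\tau_0\tilde{\mathsf P}_1-E_{\mathcal F}. \tag{12}$$

With $E=0$ and $\mathcal R$ omitted, this equation reads, on $\mathcal V$,

$$h_*b_\ell=1/q,\qquad h_*a_1=-1+\mu_0\tau_0,\qquad h_*a_\ell-Mb_{\ell-1}=-1\quad(\ell\ge2).$$

Its solution $Z^0$ has $b_\ell=b_*$ for all $\ell$, $a_1=2b_*-\tau_0$, and $a_\ell=2b_*$ for $\ell\ge2$.

By a Neumann series on $\mathcal V$, we can fix $w$ so large that (12) with $E=0$ has a solution $Z^*\in\mathcal V$ with

$$\|Z^*-Z^0\|_{\max}\le b_*/8,\qquad\|(\mathcal HZ^*)_{\mathcal F^c}\|_{\max}=\|(\mathcal RZ^*)_{\mathcal F^c}\|_{\max}\le1/8.$$

This holds for all $n>w$, $r$ and $L$. Fix $n\ge w^{1/\delta}$.

*Step 3: the solution on $\mathcal C$.* For $\|E\|_{\max}\le1/4$, let $Z^{\mathcal C}$ minimize

$$\tfrac12\langle Z,\mathcal HZ\rangle+\langle E,Z\rangle+\lambda^{-2}\sum_{(i,j)\in\mathcal C}\boldsymbol p_\lambda\big((\Theta_0+\lambda Z)_{ij}\big)$$

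over matrices supported on $\mathcal C$. This function is strongly convex, because $h>\mu$ on $I^2$. So $Z^{\mathcal C}$ is unique, symmetric and continuous in $E$. It satisfies the inclusion in (b) on $\mathcal C$, and hence $|(\mathcal HZ^{\mathcal C})_{ij}|\le2$ there.

By (11) and Lemma 5.3(i)–(ii), there are $C_1,C_2$ independent of $(r,L)$ such that

$$\|Z^{\mathcal C}\|_{\max}\le C_1\|\mathcal HZ^{\mathcal C}\|_{\max},\qquad\|(\mathcal HZ^{\mathcal C})_{\mathcal C^c}\|_{\max}\le\frac{C_2}r\|Z^{\mathcal C}\|_{\max}.$$

Fix $r\ge8C_1C_2$. Then $\|Z^{\mathcal C}\|_{\max}\le2C_1$, and $|(\mathcal HZ^{\mathcal C})_{ij}|\le1/4$ outside $\mathcal C$.

*Step 4: stability of (12), uniformly in $L$.* The vectors supported on a cell split into constant vectors and vectors with sum zero. For each module, take the span of the constant vectors of its input cells and the sum-zero vectors of its output cells. Add, as separate summands, the cell subspaces not used in this way and the axes of the isolated variables.

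This gives an orthogonal decomposition of $\mathbb R^d$ into subspaces $\mathcal W$. Each is supported on a bounded number of variables. Each is invariant under $\bar\Theta$, by the cell properties of $U$.

Every tensor product $\mathcal W\otimes\mathcal W'$ is therefore invariant under $\mathcal H$. It is also invariant under restriction to $\mathcal F$, because $\mathcal F$ is a union of products of cells.

Let $\mathcal K$ be the operator on the left of (12), acting on all matrices supported on $\mathcal F$. It is self-adjoint, with eigenvalues at least $\min_{I^2}h-\mu$, and it respects this decomposition. A matrix $e_ie_j^\top$ lies in the sum of at most four products $\mathcal W\otimes\mathcal W'$. So $\mathcal K^{-1}$ has a bounded number of non-zero entries in each column, hence in each row, and these entries are bounded. Its norm for $\|\cdot\|_{\max}$ is thus bounded independently of $L$.

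Consequently $Z^{\mathcal F}=Z^*-\mathcal K^{-1}E_{\mathcal F}$ solves (12). If $\upsilon\le1/4$ is small enough and $\|E\|_{\max}\le\upsilon$, then

$$\|Z^{\mathcal F}-Z^0\|_{\max}\le b_*/4,\qquad\|(\mathcal HZ^{\mathcal F})_{\mathcal F^c}\|_{\max}\le1/4 .$$

*Step 5: signs.* Put $Z=Z^{\mathcal C}+Z^{\mathcal F}$. On $\mathcal F$,

$$\lambda^{-1}\Theta_0+Z^0=b_*\sum_\ell(2\tilde{\mathsf P}_\ell+\tilde{\mathsf J}_\ell)+(\tau-\tau_0)\tilde{\mathsf P}_1 .$$

The number $2P_{yx}+1$ equals $3+2/q$ or $-1+2/q$. It has the sign of $P_{yx}$, and its absolute value lies in $[1/3,11/3]$.

Hence the entries of $\lambda^{-1}\Theta_0+Z$ on $\mathcal F$ are non-zero, have signs $\mathsf S$, and are at most $u_0$ in absolute value. Also $\mu_0\tau=\mu_0\tau_0$ for all three penalties. By (10), equation (12) is exactly the inclusion in (b) on $\mathcal F$.

Outside $\mathcal C\cup\mathcal F$, the matrix $\Theta_0+\lambda Z$ vanishes and $|(\mathcal HZ+E)_{ij}|\le1/2$. This proves (b). Points (a) and (c) follow from Steps 3 and 4. □

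**Proof of Theorem 3.2.** Work on the event of Lemma 2.1. For symmetric $E$ with $\|E\|_{\max}\le1/2$, let $Z_{ij}$ minimize the strongly convex function

$$z\mapsto h_0z^2/2+E_{ij}z+\lambda^{-2}\boldsymbol p_\lambda(\Theta_{0,ij}+\lambda z).$$

Then $Z$ is continuous in $E$, vanishes outside the support of $\Theta_0$, and satisfies $\|Z\|_{\max}\le2/h_0$. Put $D=\lambda Z$ and $\Theta=\Theta_0+D$. We claim that

$$\|\lambda^{-1}\Psi(\Theta,\widehat S)-h_0Z\|_{\max}\le C(\lambda+\nu_T/\lambda).$$

For a non-affine score, this follows from Lemma 5.1(i) and $\|\Theta_0\|_\infty\le s_0\kappa$. For an affine score, it follows from Proposition 3.1 and

$$\Theta\widehat S\Theta-\Theta=D+D\Theta_0^{-1}D+\Theta\xi\Theta. \tag{13}$$

For suitable constants in the theorem, the bound is at most $1/2$. By Brouwer's theorem, the map $E\mapsto\lambda^{-1}\Psi(\Theta,\widehat S)-h_0Z$ has a fixed point. The corresponding $\Theta$ satisfies (2) and the stated bounds. □

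**Proof of Theorem 3.3.**

*The process.* Apply Proposition 5.4 with a short interval $I$ around $1$. Put $s_0=1+2(nr+n^2wr)+nz_0$. The matrix (4) has at most $s_0$ non-zero entries per row, and $\bar\Theta$ is elementary. The set $\mathcal E=\mathcal C\cup\mathcal F$ has at most $(s_0+n+1)z_L$ elements per row. One tree has $\sum_\ell n^{L-\ell}z_\ell\le2z_0n^L$ variables.

Let $\varrho$ be a small constant. Let $L$ be the largest even integer such that

$$2z_0n^L\le N,\qquad K(s_0+n+1)\lambda z_L\le\varrho/4 .$$

Then $L\ge2$ if $N$ is large and $\lambda$ is small. We have $z_L\ge n^{L(1-\delta)/2}$ and $z_{L+2}=z_Ln/w$. So the maximality of $L$ gives

$$\lambda z_L\ge c\min\{1,\lambda d^{(1-\delta)/2}\}. \tag{14}$$

Take $\tau=\varrho/(8s_0\lambda)$ for the LASSO and $\tau=\tau_0$ otherwise. For small $\lambda$, this choice is admissible and $\|\Theta_0-\bar\Theta\|_\infty\le\varrho/4$. For the LASSO, the non-zero entries of $\Theta_0$ are then bounded away from zero.

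Complete each tree with isolated variables up to size $N$. Then (4) consists of $p+1$ copies of an $N\times N$ matrix $\Lambda+A$, where $\Lambda$ is its diagonal part. By shortening $I$ and reducing $\varrho$, we can make $\Lambda$ as close to the identity, and $\|A\|_s$ as small, as we wish.

For $p\ne1$, take the $\boldsymbol Y_t$ independent with precision matrix $\Lambda+A$.

For $p=1$, take $A_1=-\Lambda^{-1}A$ and $\Sigma_u=\Lambda^{-1}$. A Gaussian pair with precision matrix

$$\begin{pmatrix}\Lambda&A\\A&\Lambda\end{pmatrix}$$

has equal marginals and this transition law, so it is distributed as $\boldsymbol X_t$. The graph of $A$ is bipartite, since it joins heights congruent to $0$ or $3$ modulo $4$ to heights congruent to $1$ or $2$. The displayed matrix is therefore two copies of $\Lambda+A$, up to a permutation of the variables. Equation (2) is equivariant under permutations.

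In both cases, $2\pi$ times the spectral density is uniformly close to the identity. Hence the process belongs to $\mathcal P(s_0,\kappa)$.

*Proof of point (i).* Work on the event of Lemma 2.1. For $\|E\|_{\max}\le\upsilon$, let $Z$ be given by Proposition 5.4. Then $\|\lambda Z\|_\infty\le\varrho/4$, and Lemma 5.1(ii) gives

$$\|\lambda^{-1}\Psi(\Theta_0+\lambda Z,\widehat S)-\mathcal HZ\|_{\max}\le C(\varrho+\nu_T/\lambda).$$

This is at most $\upsilon$ when $\varrho$ and $\nu_T/\lambda$ are small. By Brouwer's theorem, the map $E\mapsto\lambda^{-1}\Psi(\Theta_0+\lambda Z,\widehat S)-\mathcal HZ$ has a fixed point. At this point, Proposition 5.4(b) says that $\widehat\Theta=\Theta_0+\lambda Z$ is a solution.

Let $v$ be a root, and consider the block $\mathcal N_v\times\bigcup_x\mathcal N_{vx}$. It has $z_L$ rows and $nz_{L-1}\ge z_L$ columns, and $\Theta_0$ vanishes on it. By Proposition 5.4(c), every entry of $Z$ in this block is non-zero. Their average is at least $3b_*/4$, because $\mathsf P_L$ sums to zero on the block.

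Testing against the normalized indicators of the rows and columns gives

$$\|\widehat\Theta-\Theta_0\|_s\ge\tfrac34b_*\lambda z_L .$$

Together with (14), this proves (i).

*Proof of points (ii) and (iii).* The hypotheses of Lemma 5.2 hold, with $\alpha=\min_{I^2}h-\mu$. If $T\ge Cd$, then $\|\xi\|_s\le\varrho$. In that case, and for the likelihood score, Lemma 5.2(a) excludes any other solution within $\varrho/2$ of $\Theta_0$ in spectral norm.

For non-affine scores, $T\ge Cd$ follows from the condition on $\lambda$, so (ii) holds for them. For affine scores, (ii) follows from Lemma 5.2(b).

If the penalized criterion is convex, its stationary points form a convex set. This set has the isolated point $\widehat\Theta$, so it has no other point. □

**Proof of Theorem 3.4.** Put $\omega=\sqrt{\log(d)/T}$. Under either hypothesis, $\nu_T\le2\omega$. Let $C_0,c_0$ be the constants of Theorem 3.3 for $\kappa=2$. We treat three ranges of $\lambda$, and take $(s_0,\kappa)$ large enough for the three processes used. We work on the event of Lemma 2.1 and write $D=\Theta-\Theta_0$.

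*Case 1: $2C_0\omega\le\lambda\le c_0$.* Both claims follow from Theorem 3.3.

*Case 2: $\lambda<2C_0\omega$.* Put $B=1+(4C_0+2)/h(1,1)$, and fix $\varphi\in(0,1)$ with $(1-\varphi^2)^{-1}\ge2B^2/\delta$. Let the coordinates of $\boldsymbol Y_t$ be independent AR(1) processes with coefficient $\varphi$ and variance $1/(1+\varphi)$. Then $\Theta_0$ is elementary. The vectors $v_j=(e_j+e_{N+j})/\sqrt2$ are orthonormal eigenvectors of $\Theta_0$ with eigenvalue $1$.

The vectors $W_j=(v_j^\top\boldsymbol X_t)_{t\le T}$ are i.i.d. $\mathcal N(0,\Gamma)$. Here $\Gamma$ has unit diagonal, and its entry at lag $l\ge1$ is $\varphi^{l-1}(1+\varphi)/2\ge\varphi^l$. Given $W_1$, the variables

$$\zeta_j=v_1^\top\xi v_j=W_1^\top W_j/T,\qquad j\ge2,$$

are i.i.d. centered Gaussian with variance $W_1^\top\Gamma W_1/T^2$.

The variable $W_1^\top\Gamma W_1/T$ has variance $O(1/T)$. Its mean $\mathrm{tr}(\Gamma^2)/T$ converges to a limit of at least $(1-\varphi^2)^{-1}$. So it exceeds $B^2/\delta$ with probability tending to one. On that event,

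$$\mathbb P(|\zeta_j|\ge B\omega\mid W_1)\ge\mathbb P\big(|\mathcal N(0,1)|\ge\sqrt{\delta\log d}\big)=d^{-\delta/2+o(1)}.$$

Hence, with probability tending to one, $|\zeta_j|\ge B\omega$ for at least $d^{1-\delta}$ indices $j$.

Let $\Theta$ be a solution, and put $\Xi=\Psi(\Theta,\widehat S)-h(\Theta_0)[D+\Theta_0\xi\Theta_0]$. We show that either the claim already holds or $\|\Xi\|_{\max}\le\omega$.

- For (i), we may assume $\|D\|_s\le\sqrt{d/T}$. Lemma 5.1(i) then gives $\|\Xi\|_{\max}\le Cd/T\le C/\sqrt T\le\omega$ for large $d$.
- For (ii), we may assume $\|D\|_\infty\le\varrho$, with $\varrho$ a small constant. By (2), $\|\Psi(\Theta,\widehat S)\|_{\max}\le\lambda$. Lemma 5.1(ii) with $\bar\Theta=\Theta_0$ then gives $\|D\|_{\max}\le C\omega+C\varrho\|D\|_{\max}$. So $\|D\|_{\max}\le C\omega$ and $\|\Xi\|_{\max}\le C\varrho\omega\le\omega$.

Since $|v_1^\top Mv_j|\le2\|M\|_{\max}$ for every $M$, we obtain

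$$h(1,1)\,|v_1^\top Dv_j+\zeta_j|\le2\lambda+2\omega\le(4C_0+2)\omega .$$

Thus $|v_1^\top Dv_j|\ge\omega$ for at least $d^{1-\delta}$ indices. It follows that $\|D\|_\infty\ge\|D\|_s\ge\omega d^{(1-\delta)/2}$.

*Case 3: $\lambda>c_0$.* Put $\vartheta=\min\{c_0,1\}/(4+4\mu)$, and take $A_1=-\vartheta\,\mathrm{Id}$ and $\Sigma_u=\mathrm{Id}$. Then $\Theta_0$ is elementary and $\Theta_{0,1,N+1}=\vartheta$.

Suppose that a solution has error at most $\varrho<\vartheta$ in the relevant norm. Its $(1,N+1)$ entry lies in $(0,2\vartheta)$, so (2) gives

$$\|\Psi(\Theta,\widehat S)\|_{\max}\ge\lambda-2\mu\vartheta\ge c_0/2 .$$

Lemma 5.1 bounds the same quantity by $C(\varrho+\sqrt{d/T})$ in case (i), and by $C(\varrho+\omega)$ in case (ii). This is a contradiction when $\varrho$ is small and the constant $C$ of the theorem is large. □

**Proof of Corollaries 3.5 and 3.6.** For a flat score, apply Theorem 3.2 with $\lambda=C\nu_T$. In both regimes of Corollary 3.5, $\nu_T\le2\sqrt{\log(d)/T}\to0$. For a curved score, apply Theorem 3.4, with $\delta=1/2$ for point (i) and $\delta<1-\alpha$ for point (ii). Proposition 3.1 identifies the flat scores. Corollary 3.6 follows directly from Theorem 3.2 and Theorem 3.3(i)–(ii). □

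**Proof of Proposition 4.1.** Work on the event of Lemma 2.1. By (13),

$$2\Theta-\Theta\widehat S\Theta=\Theta_0-\big(D\Theta_0^{-1}D+\Theta\xi\Theta\big).$$

If $\|D\|_\infty\le\sqrt{\lambda/(2\kappa)}$, the bracket has entries at most $\lambda/2+C\nu_T\le\lambda$. So (3) maps $\Theta$ into the set $\mathcal B$ of symmetric matrices supported within the support of $\Theta_0$ and satisfying $\|D\|_{\max}\le2\lambda$.

For small $c$, both the starting value and all elements of $\mathcal B$ satisfy this condition on $\|D\|_\infty$. On $\mathcal B$, the bracket is Lipschitz for $\|\cdot\|_{\max}$ with constant $C\lambda\le1/2$, and soft thresholding is $1$-Lipschitz. Banach's fixed point theorem completes the proof. □
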